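# INTERIOR SMOOTHNESS OF LEAST-COST BARRIERS UNDER CONTINUOUS-TIME PROBABILITY CONSTRAINTS WITH ROUGH GAUSSIAN NOISE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of choosing a function of time that bounds a centered Gaussian process, or its absolute value, at all times with a prescribed probability and at least linear cost. The noise is assumed to resemble fractional Brownian motion on an interval, with any Hurst index in $(0,1)$. We prove that the optimal function is infinitely differentiable inside this interval wherever the cost has a smooth positive density, although nothing in the problem penalizes oscillation. In particular, the confidence bands of least area for Brownian motion, the Brownian bridge, the Ornstein–Uhlenbeck process, and fractional Brownian motion have $C^\infty$ boundaries away from the two end times. The proof does not use a Markov property.

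**Key words.** probability functions, chance constraints, infinite systems, regularity of solutions, confidence bands, fractional Brownian motion

**AMS subject classifications.** 90C15, 49N60, 60G15

## 1. Introduction

Many design problems ask for a profile that a random quantity should never exceed, such as a capacity above a demand or a reserve above accumulated losses. The data are a compact set $T\subset\mathbb R$, a centered Gaussian process $\xi=(\xi_t)_{t\in T}$ with continuous paths, a finite Borel measure $\nu\ge0$ describing prices, and a level $p\in(0,1)$. A *barrier* is a lower semicontinuous function $x:T\to\mathbb R\cup\{+\infty\}$. We study the following problem over all barriers:

$$
\text{minimize }\int_T x\,d\nu\quad\text{subject to}\quad \varphi(x):=\mathbb P\big(\psi(\xi_t)\le x(t)\ \ \forall t\in T\big)\ge p. \tag{1.1}
$$

Here $\psi(r)=r$ (the *one-sided case*) or $\psi(r)=|r|$ (the *two-sided case*). In the two-sided case, (1.1) asks for the simultaneous confidence band of least weighted area.

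Van Ackooij and Pérez-Aros [18] estimated subdifferentials of probability functions with infinitely many constraints, a decision in a Banach space, and finite-dimensional noise. Continuous time was one of their motivations, and optimality conditions were one of their aims. For (1.1), the optimality condition says that the derivative of $\varphi$ at $x$ is a multiple of $\nu$. This is a nonlinear, nonlocal equation for $x$, and we ask what its solutions look like. The objective contains no derivative of $x$, and no state equation smooths the decision. One might therefore expect an optimal barrier to be as rough as the paths that touch it. We show that it is smooth when the price is smooth and positive.

The first-order theory has been developed further in [16, 17]. Basic properties of chance constraints with infinite-dimensional decisions are established in [5], and a spherical-radial method for infinite-dimensional noise is given in [19]. In statistics, bands of least average width were studied by Naiman [10] for finite index sets and simple linear regression. Kendall, Marin, and Robert [9] considered the least-area band for Brownian motion, which they approximated numerically and through local times.

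For diffusions, crossing probabilities have been differentiated at boundaries assumed to be smooth [2]. Smoothness of an unknown boundary is known for the inverse first-passage problem [4], which prescribes the law of the first crossing time and is governed by a parabolic equation. No such equation is available for fractional Brownian motion. Geometrically, the optimality condition of (1.1) is an infinite-dimensional version of the Gaussian Minkowski problem [8]. We know of no earlier proof that the solution of (1.1) is differentiable, even for Brownian motion.

Our results concern processes that are *locally fractional* on an open interval $\Omega\subset T$ (Definition 2.2), and prices that locally dominate a positive multiple of Lebesgue measure on $\Omega$. The solution is then unique up to $\nu$-null sets, and we prove the following.

- Where $\nu$ has a $C^2$ density in $\Omega$, the solution is locally Lipschitz and its derivative has locally bounded variation (Theorem 3.3).
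- The solution is $C^\infty$ on an open subset of $\Omega$ if and only if $\nu$ has a $C^\infty$ density there (Theorem 4.4). This holds for every $p\in(0,1)$, in both the one-sided and the two-sided case.
- These conclusions apply to fractional Brownian motion with any Hurst index, to the Brownian bridge, and to Matérn processes of smoothness less than one (Corollary 4.5).

The proof starts from the fact that a reparametrization of time, combined with a rescaling of space, turns $\xi$ into a process with an equivalent law. Quasi-invariance of this kind is familiar from the representation theory of diffeomorphism groups [11]. It converts regularity in time into sensitivity with respect to the covariance. We bound second differences of the solution by a concavity argument, inspired by Caffarelli's contraction theorem [3] and the Alexandrov maximum principle [7]. This bound places the solution locally in the Cameron–Martin space, where an iteration on high-order differences gives smoothness.

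Section 2 collects background material. Section 3 proves the second-difference bound, and section 4 proves the main theorem. Existence, uniqueness, and discretization are treated in the appendix.

## 2. Preliminaries

### 2.1. Notation

We write $\gamma$ for the law of $\xi$ on $C(T)$, $R$ for its covariance, and $\mathcal H$ for its Cameron–Martin space, whose reproducing kernel is $R$. A barrier $x$ defines the closed convex set
$$M(x):=\{z\in C(T):\psi(z_t)\le x(t)\ \ \forall t\in T\},$$
so that $\varphi(x)=\gamma(M(x))$.

The letters $I,J$ denote open intervals, and $I\Subset J$ means that $\bar I$ is a compact subset of $J$. The $L^2$ Sobolev space of order $r$ on $\mathbb R$ is $W^r$, with norm $\|\cdot\|_r$. Its subspace of functions vanishing outside $J$ is $W^r_J$. For $r>1/2$ these spaces are algebras of bounded continuous functions.

The Malliavin–Sobolev spaces over $\gamma$ are $\mathbb D^{k,q}$, with norms $\|\cdot\|_{k,q}$. Their intersection $\mathbb D^\infty$ is an algebra. A subset of $\mathbb D^\infty$ is *bounded* if all these norms are bounded on it.

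### 2.2. Technical tools from Gaussian analysis

We use three standard facts.

**(G1)** The Prékopa–Leindler inequality [13]. Let finitely many $\theta_i>0$ have sum one. If nonnegative Borel functions on $\mathbb R^n$ satisfy $F(\sum\theta_iz_i)\ge\prod F_i(z_i)^{\theta_i}$ for all $z_i$, then $\int F\ge\prod(\int F_i)^{\theta_i}$.

**(G2)** The adjoint $\operatorname{div}$ of the Malliavin derivative is bounded from $\mathbb D^{k+1,q}(\mathcal H)$ to $\mathbb D^{k,q}$ for $1<q<\infty$ [12, section 1.5].

**(G3)** Let $K$ be a self-adjoint operator on $\mathcal H$ with Hilbert–Schmidt norm $\|K\|_{\rm HS}\le1/2$. The centered Gaussian measure $\gamma_K$ with covariance $\langle(\mathrm{Id}+K)R(t,\cdot),R(t',\cdot)\rangle_{\mathcal H}$ is equivalent to $\gamma$. Its density $\rho_K$ is proportional to $\exp\big(\tfrac12 I_2(K(\mathrm{Id}+K)^{-1})\big)$, where $I_2$ is the double Wiener integral [1, Chapter 6]. By hypercontractivity, the exponential series converges in any given $\mathbb D^{k,q}$ when $\|K\|_{\rm HS}$ is small. Hence $K\mapsto\rho_K\in\mathbb D^{k,q}$ is $C^\infty$ on a neighborhood of $0$ depending on $k$ and $q$.

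The next lemma allows the covariance to vary in the usual log-concavity inequality.

**Lemma 2.1.** *Let $\theta_i$ be as in* (G1), *let $K_i$ be as in* (G3), *and put $K=\sum\theta_iK_i$. If Borel subsets of $C(T)$ satisfy $M\supset\sum\theta_iM_i$, then*
$$\gamma_K(M)\ge\prod_i\Big(e^{-\|K_i\|_{\rm HS}^2/2}\,\gamma_{K_i}(M_i)\Big)^{\theta_i}.$$

*Proof.* In finite dimension, $(\Sigma,z)\mapsto\langle\Sigma^{-1}z,z\rangle$ is jointly convex for positive definite $\Sigma$. Thus (G1) gives
$$\det(\mathrm{Id}+K)^{1/2}\gamma_K(M)\ge\prod_i\big(\det(\mathrm{Id}+K_i)^{1/2}\gamma_{K_i}(M_i)\big)^{\theta_i}.$$
The claim follows from $\log\det(\mathrm{Id}+K)\le\operatorname{tr}K$ and $\log\det(\mathrm{Id}+K_i)\ge\operatorname{tr}K_i-\|K_i\|_{\rm HS}^2$.

In general, inner regularity lets us assume that the $M_i$ are compact and that $M=\sum\theta_iM_i$. Let $\pi_n$ evaluate a path at the first $n$ points $t_1,\dots,t_n$ of a dense sequence in $T$. Identify $\pi_n\mathcal H$ with the span of $R(t_1,\cdot),\dots,R(t_n,\cdot)$, and let $P_n$ be the orthogonal projection onto this span. The image of $\gamma_{K_i}$ under $\pi_n$ then has covariance $\mathrm{Id}+P_nK_iP_n$. Apply the finite-dimensional inequality to the sets $\pi_nM_i$. Since $M$ is compact, the sets $\pi_n^{-1}\pi_nM$ decrease to $M$, and we may let $n\to\infty$. ∎

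In particular, $\varphi$ is log-concave.

### 2.3. Locally fractional processes

**Definition 2.2.** *Let $H\in(0,1)$ and $s:=H+\frac12$. The process $\xi$ is locally fractional of index $H$ on an open interval $\Omega\subset T$ if the following hold.*

(a) *On $\Omega\times\Omega$ we have $R(t,t')=B(t,t')-A(t,t')|t-t'|^{2H}$, where $A,B$ are symmetric and $C^\infty$, and $A(t,t)>0$.*

(b) *$W^s_J\subset\mathcal H$ for every $J\Subset\Omega$.*

(c) *For every $\chi\in C_c^\infty(\Omega)$, the map $t\mapsto(1-\chi)R(t,\cdot)$ is $C^\infty$ from the interior of $\{\chi=1\}$ into $\mathcal H$.*

The inclusion in (b) is continuous by the closed graph theorem. It implies that $R(t,t)>0$ on $\Omega$.

*Example 2.3.* For $T=[0,1]$ and $\Omega=(0,1)$, the following processes are locally fractional:

- fractional Brownian motion, with $2R(t,t')=t^{2H}+t'^{2H}-|t-t'|^{2H}$, which is Brownian motion when $H=1/2$;
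- the Brownian bridge, with $H=1/2$;
- the stationary Matérn process with spectral density $(c^2+\omega^2)^{-s}$, $c>0$, which is the Ornstein–Uhlenbeck process when $H=1/2$.

Condition (a) is read off from the covariance, using the series of the modified Bessel function in the last case. In each case $\mathcal H$ contains, continuously, the restrictions to $T$ of those $u\in W^s$ that vanish where the variance does. This is classical for the bridge and follows from the spectral representation otherwise. It gives (b).

For (c), fix $t_1$ in the interior of $\{\chi=1\}$. Since $\chi R(t_1,\cdot)\in W^s$, we have $(1-\chi)R(t_1,\cdot)\in\mathcal H$. For $t$ near $t_1$, the function $(1-\chi(t'))(R(t,t')-R(t_1,t'))$ is jointly smooth up to $t'=0,1$, and it vanishes whenever $R(t',t')=0$. This gives (c).

The following is in force from now on.

**Assumption 2.4.** The process $\xi$ is locally fractional on $\Omega$. On every $J\Subset\Omega$, the measure $\nu$ dominates a positive multiple of Lebesgue measure.

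### 2.4. Optimal barriers and their discretization

The next two statements follow from standard convexity and compactness arguments, given in the appendix. Of Definition 2.2, they use only that $R(t,t)>0$ on $\Omega$.

**Proposition 2.5.** *Problem* (1.1) *has a solution. There is $\lambda>0$ such that the solutions are exactly the maximizers of*
$$L(x):=\log\varphi(x)-\lambda\int_T x\,d\nu .$$
*All solutions satisfy $\varphi(x)=p$, and any two agree $\nu$-a.e.*

Suppose that a solution $x$ agrees a.e. with a continuous function $\tilde x$ near $\bar J\subset\Omega$. Then $x\le\tilde x$ there, by lower semicontinuity. If $\nu$ has a density near $\bar J$, replacing $x$ by $\tilde x$ on a slightly larger open interval therefore gives another solution. We use this representative without further comment.

**Lemma 2.6.** *Let $x$ be a solution and let $J\Subset\Omega$. Split $J$ into $n$ cells of equal length. Let $S_n$ be the set of midpoints and $\nu^t$ the mass of the cell with midpoint $t$. Then*
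$$y\mapsto\log\mathbb P\big(\psi(\xi)\le x\text{ on }T\setminus J,\ \ \psi(\xi)\le y\text{ on }S_n\big)-\lambda\sum_{t\in S_n}\nu^ty_t$$
*has a maximizer on $\mathbb R^{S_n}$. As $n\to\infty$, the probability at the maximizer tends to $p$, and the maximizer, viewed as a step function, tends to $x$ in $L^1(J)$.*

### 2.5. Reparametrization of time

Let $t_0\in I\Subset\Omega$. Choose $\eta\in C_c^\infty(I)$ equal to one near $t_0$, and let $(\Psi_h)_{h\in\mathbb R}$ be its flow. With $\alpha(t):=A(t,t)^{1/2}$, put
$$U_hz:=w_h\cdot(z\circ\Psi_h),\qquad w_h:=\frac{\alpha}{\alpha\circ\Psi_h}\,(\Psi_h')^{-H}\ \text{ on }I,\qquad w_h:=1\ \text{ off }I .$$
The maps $U_h$ form a group and do not change functions outside $I$. They satisfy $U_hM(x)=M(U_hx)$. For $t$ near $t_0$ and small $h$,
$$(U_hz/\alpha)(t)=(z/\alpha)(t+h). \tag{2.1}$$

**Lemma 2.7.** *For small $h$, the law of $U_h\xi$ is $\gamma_{K_h}$, where $K_0=0$ and $h\mapsto K_h$ is $C^\infty$ in the Hilbert–Schmidt norm.*

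*Proof.* Let $R_h$ be the covariance of $U_h\xi$. We must show that $h\mapsto R_h-R$ is smooth with values in the Hilbert tensor product $\mathcal H\otimes\mathcal H$. Take $I\Subset J\Subset\Omega$ and $\chi\in C_c^\infty(J)$ equal to one near $\bar I$. Split $R_h-R$ into four parts by writing $1=\chi+(1-\chi)$ in each variable.

The part with the factor $(1-\chi)\otimes(1-\chi)$ is zero.

Put $r(t)=(1-\chi)R(t,\cdot)$. The part with the factor $\chi\otimes(1-\chi)$ is the $\mathcal H$-valued function $w_h(t)r(\Psi_ht)-r(t)$. It is supported in $\operatorname{supp}\eta$ and is jointly smooth in $(h,t)$ by (c). Hence it is smooth in $h$ with values in $W^s_J\otimes\mathcal H\subset\mathcal H\otimes\mathcal H$. The transposed part is treated in the same way.

For the remaining part, write $R_h=B_h-A_h|t-t'|^{2H}$ on $\Omega^2$, where $B_h$ is jointly smooth and
$$A_h(t,t')=w_h(t)w_h(t')A(\Psi_ht,\Psi_ht')\Big(\frac{\Psi_ht-\Psi_ht'}{t-t'}\Big)^{2H}.$$
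The function $A_h-A$ is smooth and symmetric, and it vanishes on the diagonal by the choice of $w_h$. It is therefore $(t-t')^2$ times a smooth function of $(h,t,t')$. Now $|t-t'|^{2H+2}$ belongs locally to the Sobolev space of order $2s=2H+1$ on $\mathbb R^2$, and this space embeds in $W^s\otimes W^s$. So the part with the factor $\chi\otimes\chi$ is smooth in $h$ with values in $W^s_J\otimes W^s_J\subset\mathcal H\otimes\mathcal H$. ∎

## 3. A first regularity result

### 3.1. Log-concavity of the partial derivatives

Fix $C_0>0$ with $\gamma(\|z\|_\infty>C_0)<p/8$. Then fix $\varepsilon_0\in(0,1/2]$ such that $8C_0\varepsilon_0<p$ and such that, on the ball $\|K\|_{\rm HS}\le\varepsilon_0$, the map $K\mapsto\rho_K\in L^1(\gamma)$ is continuous with $\|\rho_K-1\|_{L^1}\le p/8$. All operators in this subsection belong to this ball.

Let $J\Subset\Omega$ and let $S\subset J$ be finite. Let $\mathcal C=M(x^\circ)$, where $x^\circ$ is a barrier equal to $+\infty$ on $J$ and $\gamma(\mathcal C)\ge p$. For $y\in\mathbb R^S$, define
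$$\Phi(K,y):=\gamma_K\big(\mathcal C\cap\{\psi(z_t)\le y_t\ \ \forall t\in S\}\big),\qquad \Phi_t:=\partial\Phi/\partial y_t .$$
The function $\Phi$ is continuous, and it is log-concave in $y$. Put $Y=\mathbb R^S$ in the one-sided case and $Y=(0,\infty)^S$ in the two-sided case. Then $\Phi(K,y)=0$ for $y\notin Y$.

**Lemma 3.1.** *On $Y$, the function $\Phi(K,\cdot)$ is $C^\infty$ and $\Phi_t>0$. If $(K,y)=\sum\theta_i(K_i,y^i)$ is a convex combination with all $y^i\in Y$, then*
$$\Phi_t(K,y)\ge\prod_i\Big(e^{-\|K_i\|_{\rm HS}^2/2}\,\Phi_t(K_i,y^i)\Big)^{\theta_i}. \tag{3.1}$$

*Proof.* Translations by functions in $C_c^\infty(J)\subset\mathcal H$ preserve $\mathcal C$ and realize every translation of $\mathbb R^S$. By the Cameron–Martin formula, the image of $1_{\mathcal C}\gamma_K$ in $\mathbb R^S$ is therefore equivalent to its translates, and all its distributional derivatives are finite measures. It thus has a smooth, a.e. positive density with integrable derivatives. Hence $\Phi(K,\cdot)$ is smooth on $Y$ and strictly increasing there in each coordinate.

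For $\varepsilon>0$, let
$$F_\varepsilon(y):=\mathcal C\cap\{\psi(z_{t'})\le y_{t'}\ \forall t'\in S\}\cap\{z_t>y_t-\varepsilon\}.$$
In the one-sided case, $\Phi_t(K,y)=\lim_{\varepsilon\downarrow0}\varepsilon^{-1}\gamma_K(F_\varepsilon(y))$. In the two-sided case, symmetry gives the same formula with a factor $2$. Since $F_\varepsilon(y)\supset\sum\theta_iF_\varepsilon(y^i)$, Lemma 2.1 yields (3.1).

Finally, the set $\{y\in Y:\Phi_t(K,y)>0\}$ is dense in $Y$, and it is convex by (3.1). It therefore equals $Y$. ∎

The next lemma plays the role of the Alexandrov maximum principle. Its constants do not depend on $S$, $J$, or $\mathcal C$.

**Lemma 3.2.** *Let $(K(\tau),y(\tau))$, $0\le\tau\le\tau_0$, be a continuous path with $\Phi(K(0),y(0))>p/4$. Suppose that $\sum_{t\in S}\Phi_t(K(\tau),y(\tau))\le\varepsilon_0$ whenever $y(\tau)\in Y$. Then every coordinate of $y(\tau_0)$ is at least $-C_0$.*

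*Proof.* We have $\gamma_K(\|z\|_\infty>C_0)<p/4$, so $\Phi(K,y)\ge p/4$ implies $y\ge-C_0$. It suffices to show that $\Phi$ never equals $p/4$ along the path.

Suppose that it does at $(K,y)$. Then $y\in Y$ and $y\ge -C_0$, so
$$\Phi(K,y+2C_0\mathbf 1)\ge\gamma_K(\mathcal C\cap\{\|z\|_\infty\le C_0\})\ge 3p/4 .$$
Log-concavity gives $\log3\le2C_0\sum_t\Phi_t(K,y)/\Phi(K,y)\le8C_0\varepsilon_0/p<1$, which is false. ∎

### 3.2. Second differences of the optimal barrier

**Theorem 3.3.** *Let Assumption 2.4 hold, and suppose that $\nu$ has a $C^2$ density on an open set $O\subset\Omega$. Then every solution of* (1.1) *agrees a.e. on $O$ with a function whose second distributional derivative is a Radon measure. This function is locally Lipschitz and belongs locally to $W^r$ for every $r<3/2$.*

*Proof.* Let $x$ be a solution, $f$ the density of $\nu$, and $t_0\in O$. Choose $t_0\in J\Subset O$ with $\lambda\nu(J)\le\varepsilon_0/4$, and construct $U_h$ with $I=J$. Define $\nu_h$ by $\int u\,d\nu_h=\int U_{-h}u\,d\nu$. On $J$ it has the positive density
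$$f_h=(f\circ\Psi_h)\,\Psi_h'/w_h. \tag{3.2}$$
The barrier $U_hx$ solves the problem with data $(U_h\xi,\nu_h)$, with the same $p$ and $\lambda$. It equals $x$ outside $J$.

Let $\mathcal C$ be defined by the constraints $\psi(z)\le x$ on $T\setminus J$. Fix a small $h$, and apply Lemma 2.6 to the three problems with parameters $h$, $-h$, and $0$. Call the discrete maximizers $y^h,y^{-h},y^0$. They satisfy
$$\Phi_t(K_k,y^k)=\lambda\,\Phi(K_k,y^k)\,\nu_k^t,\qquad k\in\{h,-h,0\},\quad t\in S_n .$$
By (3.2), the second derivative of $k\mapsto\log\nu^t_k$ is bounded uniformly in $n$ and $t$. Moreover, $\Phi(K_k,y^k)\to p$ as $n\to\infty$. Hence there is $C_1$, independent of $h$, such that for all sufficiently large $n$,
$$\big(\Phi_t(K_h,y^h)\,\Phi_t(K_{-h},y^{-h})\big)^{1/2}\ge e^{-C_1h^2}\Phi_t(0,y^0). \tag{3.3}$$

Put $\bar K=\frac12(K_h+K_{-h})$ and $v=\frac12(y^h+y^{-h})-y^0$. By Lemma 2.7 we may also assume that $\|K_{\pm h}\|_{\rm HS}^2\le C_1h^2$ and $\|\bar K\|_{\rm HS}\le C_1h^2$. Consider the path
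$$K(\tau)=-\tau\bar K,\qquad y(\tau)=y^0-\tau v,\qquad 0\le\tau\le c/h^2,$$
where $c>0$ is chosen so that $C_1c\le\min\{\varepsilon_0,1/4\}$. The point $(0,y^0)$ is the convex combination of $(K(\tau),y(\tau))$, $(K_h,y^h)$, and $(K_{-h},y^{-h})$ with weights proportional to $1$, $\tau/2$, and $\tau/2$. Whenever $y(\tau)\in Y$, (3.1) and (3.3) therefore give
$$\Phi_t(K(\tau),y(\tau))\le\exp\big(\tfrac12(C_1c)^2+\tfrac32C_1c\big)\,\Phi_t(0,y^0)\le2\Phi_t(0,y^0).$$
The sum of the right-hand side over $t$ is at most $2\lambda\nu(J)\le\varepsilon_0$. Also, $\Phi(0,y^0)>p/4$ for large $n$. Lemma 3.2 yields $v\le c^{-1}h^2(y^0+C_0)$.

Letting $n\to\infty$, we obtain
$$U_hx+U_{-h}x-2x\le2c^{-1}h^2(x+C_0)\quad\text{a.e. on }J .$$
Divide by $h^2$ and let $h\to0$. By (2.1), $(x/\alpha)''\le2c^{-1}(x+C_0)/\alpha$ near $t_0$ in the sense of distributions. The right-hand side is integrable, so $(x/\alpha)''$ is a Radon measure near $t_0$. The same then holds for $x''$, and $x$ has a locally Lipschitz representative. After multiplication by a cutoff, its Fourier transform is $O(|\omega|^{-2})$, which gives the Sobolev regularity. ∎

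Since $s=H+\frac12<\frac32$, the solution is locally strictly more regular than a general element of $W^s$. The next section depends on this margin.

## 4. Infinite differentiability

Throughout this section, $x$ is a solution that is continuous near $\bar J$, where $J\Subset\Omega$.

### 4.1. Derivatives of all orders of the probability function

For $G\in L^1(\gamma)$, put $\varphi_G(y):=\int_{M(y)}G\,d\gamma$, so that $\varphi_1=\varphi$. For finite $S\subset J$, define $\varphi^S_G$ in the same way after dropping the constraints indexed by $J\setminus S$. The symbol $D$ denotes differentiation with respect to the barrier, in directions from $W^s_J$.

In the one-sided case, the next result is a form of the Cameron–Martin formula. In the two-sided case we add a localization device of Florit and Nualart [6].

**Proposition 4.1.** *There are an open ball $\mathcal U$ about $0$ in $W^s_J$ and a bilinear map $(a,G)\mapsto\delta_aG$ such that*
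$$\|\delta_aG\|_{k,q}\le C_{k,q}\|a\|_s\|G\|_{k+1,2q}\qquad(k\ge0,\ 1<q<\infty), \tag{4.1}$$
*and such that, for $G\in\mathbb D^{2,8}$, the function $\varphi_G$ is Fréchet differentiable on $x+\mathcal U$ with*
$$D\varphi_G(y)[a]=\varphi_{\delta_aG}(y). \tag{4.2}$$
*The same formula holds for every $\varphi^S_G$.*

*Proof.* In the one-sided case, put $\Gamma=1$.

In the two-sided case, $\varphi(x)>0$ implies $x>0$ on $\bar J$. Choose $c>0$ and $\mathcal U$ so that $y\ge c$ on $J$ for all $y\in x+\mathcal U$. We construct a random function $\Gamma\in\mathbb D^\infty(W^2(J))$ such that
$$\Gamma(t)=\operatorname{sign}\xi_t\quad\text{whenever }t\in J\text{ and }|\xi_t|\ge c .$$
Take $J\Subset J_1\Subset\Omega$ and an integer $n>1/H$, and put
$$Z=\iint_{J_1^2}|\xi_t-\xi_{t'}|^{2n}\,|t-t'|^{-2nH}\,dt\,dt'.$$
By Definition 2.2(a), $Z$ is square integrable. It lies in a finite sum of Wiener chaoses, hence in $\mathbb D^\infty$. The Garsia–Rodemich–Rumsey inequality [12, Appendix A.3] gives $|\xi_t-\xi_{t'}|\le CZ^{1/(2n)}|t-t'|^{H-1/n}$ on $J_1$. We can thus choose mollifications $\xi^{(j)}$ of $\xi$, at deterministic scales decreasing polynomially in $j$, such that $|\xi^{(j)}-\xi|\le c/2$ on $J$ whenever $Z\le j+1$.

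Let $\zeta\in C_c^\infty(-1,1)$ have integer translates summing to one. Let $\beta$ be a smooth function equal to the sign function outside $(-c/2,c/2)$. Set
$$\Gamma=\sum_{j\ge0}\zeta(Z-j)\,\beta(\xi^{(j)}).$$
Each Malliavin norm of $\beta(\xi^{(j)})$ grows at most polynomially in $j$. Each Malliavin norm of $\zeta(Z-j)$ decays faster than any power of $j$. So the series converges in $\mathbb D^\infty(W^2(J))$, and its sum has the required values.

In both cases, put $\delta_aG:=-\operatorname{div}(G\,\Gamma a)$. Multiplication is bounded from $W^2(J)\times W^s_J$ to $W^s_J\subset\mathcal H$, so (G2) gives (4.1).

Let $\vartheta$ be smooth, equal to one on $(-\infty,0]$ and to zero on $[1,\infty)$. For $\varepsilon>0$, put
$$F(y)=F_0\prod_{t\in S}\vartheta\big((\psi(\xi_t)-y(t))/\varepsilon\big),$$
where $F_0$ is a smooth compactly supported function of finitely many $\xi_t$ with $t\notin J$. The Malliavin derivative of $F(y)$ in the direction $\Gamma a$ equals $-DF(y)[a]$. Hence, for $y,y+a\in x+\mathcal U$,
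$$\mathbb E[GF(y+a)]-\mathbb E[GF(y)]=\int_0^1\mathbb E[F(y+\theta a)\,\delta_aG]\,d\theta .$$
Let $F_0$ tend in $L^2$ to the indicator of the constraints outside $J$, and let $\varepsilon\downarrow0$. For $G\in\mathbb D^{1,4}$ we obtain
$$\varphi^S_G(y+a)-\varphi^S_G(y)=\int_0^1\varphi^S_{\delta_aG}(y+\theta a)\,d\theta .$$
Letting $S$ increase to a dense subset of $J$ gives the same identity for $\varphi_G$. Apply the identity once more, to $\delta_aG$. It shows that the remainder in (4.2) is $O(\|a\|_s^2\|G\|_{2,8})$. ∎

For $G\in\mathbb D^\infty$, iteration shows that $\varphi_G$ is $C^\infty$ on $x+\mathcal U$, with bounded derivatives
$$D^l\varphi_G(y)[a_1,\dots,a_l]=\varphi_{\delta_{a_1}\cdots\delta_{a_l}G}(y). \tag{4.3}$$
By dominated convergence, the derivatives of $\varphi_G^S$ in fixed directions converge to those of $\varphi_G$ as $S$ increases to a dense subset of $J$. Proposition 2.5 gives the optimality condition
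$$D\varphi(x)[u]=\lambda p\int u\,d\nu\qquad\forall u\in W^s_J. \tag{4.4}$$

### 4.2. Estimates for the Hessian

In this subsection we assume that $\lambda\nu(J)\le\varepsilon_0/4$. Fix $I\Subset J$ and $\chi\in C_c^\infty(J)$ with $0\le\chi\le1$ and $\chi=1$ on $I$. Define
$$Q(u):=-D^2\varphi(x)[u,u],\qquad u\in W^s_I .$$

**Lemma 4.2** (coercivity). *There is $c>0$ such that $Q(u)\ge c\int u^2\,d\nu$ for all $u\in W^s_I$.*

*Proof.* Let $S$ run through an increasing sequence of finite sets with dense union in $J$. Use section 3.1 with $K=0$, the interval $I$, and the finite set $S\cap I$. Take for $\mathcal C$ the set defined by the constraints $\psi(z)\le x$ on $(T\setminus J)\cup(S\setminus I)$.

Let $y$ be the restriction of $x$ to $S\cap I$. Put $\mu_t=\Phi_t(0,y)>0$, and let $\mathsf P$ be the Hessian of $\Phi(0,\cdot)$ at $y$. By (4.4),
$$\sum_t\mu_t\le D\varphi_1^S(x)[\chi]\longrightarrow\lambda p\int\chi\,d\nu\le\varepsilon_0/4 .$$
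So $\sum_t\mu_t\le\varepsilon_0/2$ for large $S$.

Let $\kappa$ be the minimum of $-\langle\mathsf Pv,v\rangle/\sum_t\mu_tv_t^2$ over $v\ne0$. The off-diagonal entries of $\mathsf P$ are nonnegative, because mixed differences of $\Phi$ are probabilities. Replacing $v$ by $|v|$, we may therefore take a minimizer with $v\ge0$ and $\max_t v_t=1$. It satisfies $-(\mathsf Pv)_t=\kappa\mu_tv_t$.

By (3.1), the function $\log\Phi_t(0,\cdot)$ is concave. Hence
$$\Phi_t(0,y-\tau v)\le\mu_t\,e^{\tau\kappa v_t}\qquad\text{whenever }y-\tau v\in Y .$$
Put $\tau_0=\max_{\bar I}|x|+C_0+1$. If $\kappa\tau_0\le\log2$, Lemma 3.2 gives $y-\tau_0v\ge-C_0$. This fails at a point where $v_t=1$. Thus $\kappa>(\log2)/\tau_0$, and consequently
$$-D^2\varphi_1^S(x)[u,u]\ge\frac{\log 2}{\tau_0}\,D\varphi_1^S(x)[u^2]\qquad\forall u\in W^s_I .$$
Pass to the limit in $S$ and use (4.4). ∎

In particular, $Q^{1/2}$ is a norm on $W^s_I$. We do not need to identify it, because it controls the weighted Hessians with an arbitrarily small loss in the exponent.

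**Lemma 4.3.** *Let $\mathcal B\subset\mathbb D^\infty$ be bounded and let $\varepsilon\in(0,1)$. There is $C$ such that*
$$|D^2\varphi_G(x)[u,v]|\le C\,\big(Q(u)+Q(v)\big)^{1-\varepsilon}$$
*for all $G\in\mathcal B$ and all $u,v$ in the unit ball of $W^s_I$.*

*Proof.* By polarization, it suffices to treat $u=v$. Define two linear functionals on $\mathbb D^\infty$ by
$$\mathcal N(G):=D\varphi_G(x)[u^2],\qquad \mathcal E(G):=D^2\varphi_G(x)[u^2,\chi]-D^2\varphi_G(x)[u,u].$$
By (4.1) and (4.3), they are bounded on bounded sets, uniformly in $u$, and
$$D^2\varphi_G(x)[u,u]=\mathcal N(\delta_\chi G)-\mathcal E(G). \tag{4.5}$$

Both functionals are nonnegative when $G\ge0$. For $\mathcal N$ this follows from the monotonicity of $\varphi_G$. For $\mathcal E$, the corresponding expression with $\varphi^S_G$ in place of $\varphi_G$ equals
$$\frac12\sum_{\substack{t,t'\in S\\ t\ne t'}}\frac{\partial^2\varphi_G^S}{\partial y_t\,\partial y_{t'}}(x)\,\Big(u(t)^2\chi(t')+u(t')^2\chi(t)-2u(t)u(t')\Big).$$
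The mixed derivatives are nonnegative. The bracket equals $(u(t)-u(t'))^2$ if both points lie in $I$. Otherwise $u(t)u(t')=0$, and the bracket is again nonnegative. Passing to the limit in $S$ gives $\mathcal E(G)\ge0$.

A nonnegative linear functional $\Lambda$ on $\mathbb D^\infty$ satisfies $\Lambda(G)^2\le\Lambda(1)\Lambda(G^2)$. By iteration, for $q$ a power of two,
$$|\Lambda(G)|\le\Lambda(1)^{1-1/q}\,\Lambda(G^q)^{1/q}. \tag{4.6}$$
By (4.4) and Lemma 4.2, $\mathcal N(1)\le CQ(u)$. Thus (4.6) gives $|\mathcal N(G)|\le CQ(u)^{1-1/q}$ on bounded sets. Since $Q(u)$ is bounded, (4.5) with $G=1$ gives
$$\mathcal E(1)=\mathcal N(\delta_\chi1)+Q(u)\le CQ(u)^{1-1/q}.$$
A second use of (4.6) gives $|\mathcal E(G)|\le CQ(u)^{(1-1/q)^2}$ on $\mathcal B$. Insert these bounds in (4.5) and take $q$ large. ∎

### 4.3. The main result

**Theorem 4.4.** *Let $\xi$ be a continuous centered Gaussian process on a compact set $T\subset\mathbb R$, locally fractional of index $H\in(0,1)$ on an open interval $\Omega\subset T$. Let $\nu$ be a finite Borel measure on $T$ that dominates a positive multiple of Lebesgue measure on each compact subinterval of $\Omega$. Let $p\in(0,1)$, and consider either the one-sided or the two-sided problem* (1.1)*. Its solution is unique up to $\nu$-null sets, and for every open set $O\subset\Omega$ the following are equivalent:*

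1. *$\nu$ has a $C^\infty$ density on $O$;*
2. *some solution of* (1.1) *is $C^\infty$ on $O$.*

*Proof.* Existence and uniqueness are Proposition 2.5.

Assume statement 1 and let $t_0\in O$. By Theorem 3.3 and the observation following Proposition 2.5, we may take a solution $x$ that is locally Lipschitz on $O$. Choose $t_0\in I\Subset J\Subset O$ with $\lambda\nu(J)\le\varepsilon_0/4$. Construct $U_h$ on $I$ and put
$$a_h:=U_hx-x\in W^s_I .$$
Fix $r\in(s,3/2)$. Theorem 3.3 gives $\|a_h\|_0=O(|h|)$ and $\|a_h\|_r=O(1)$. By interpolation,
$$\|a_h\|_s=O(|h|^\kappa),\qquad\kappa:=1-s/r\in(0,1). \tag{4.7}$$

*Step 1: expansion of the optimality condition.* By Lemma 2.7, $\varphi_{\rho_{K_h}}(y)=\varphi(U_{-h}y)$. Together with (4.4), this gives
$$\lambda p\int U_{-h}u\,d\nu=D\varphi_{\rho_{K_h}}(x+a_h)[u]\qquad\forall u\in W^s_I .$$
By (G3), there are $G_i\in\mathbb D^\infty$ with $G_0=1$ such that $\rho_{K_h}=\sum_{i<N}h^iG_i+O(|h|^N)$ in $\mathbb D^{2,8}$, for every $N$. Apply Taylor's formula to each $D\varphi_{G_i}$. Uniformly for $\|u\|_s\le1$, we obtain
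$$\lambda p\int U_{-h}u\,d\nu=\sum_{0\le i,l<N}\frac{h^i}{l!}\,D^{l+1}\varphi_{G_i}(x)[u,a_h,\dots,a_h]+O(|h|^{N\kappa}). \tag{4.8}$$

*Step 2: iteration.* For $h>0$, consider the sequence $a(j):=a_{jh}$, $j=0,1,2,\dots$, and let $\Delta$ be the forward difference in $j$. We claim that the following holds for every $\sigma\ge0$.

> $(\mathrm P_\sigma)$ There is $m\ge1$ such that, for each fixed $j$, we have $Q(\Delta^ma(j))=O(h^\sigma)$ as $h\downarrow0$.

Since $Q^{1/2}$ is a norm, this bound passes to differences of any order larger than $m$. The property $(\mathrm P_0)$ follows from (4.7). It therefore suffices to show that $(\mathrm P_\sigma)$ implies $(\mathrm P_{\sigma+\kappa/2})$.

Choose $N\ge2$ with $N\kappa\ge\sigma+\kappa$, and $\varepsilon\in(0,1)$ with $\varepsilon\sigma\le\kappa/2$. Put $n=N(m+1)$. Fix $j_0$ and let $u=\Delta^na(j_0)$. Then $Q(u)=O(h^\sigma)$. By (4.7), every difference of $a$ of fixed order at a fixed index has $W^s$ norm $O(h^\kappa)$. In particular, it lies in the unit ball for small $h$.

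Keep $u$ fixed, write (4.8) with $jh$ in place of $h$, and apply $\Delta^n$ at $j=j_0$. The terms behave as follows.

- The left-hand side is $\lambda p\int uf_{jh}\,dt$, where the density (3.2) is smooth in its parameter. It contributes $O(h^n)$.
- The remainder contributes $O(h^{N\kappa})$.
- The terms with $l=0$ are polynomials in $j$ of degree less than $n$. They contribute zero.
- The term $(i,l)=(0,1)$ contributes $D^2\varphi(x)[u,u]=-Q(u)$.

The remaining terms have $l\ge1$ and $i+l\ge2$. By the discrete Leibniz rule, each contributes a finite linear combination of expressions
$$h^i\,\Delta^{n_0}(j^i)\;D^{l+1}\varphi_{G_i}(x)[u,v_1,\dots,v_l],\qquad v_k=\Delta^{n_k}a(j_k).$$
Here $n_0+\dots+n_l=n$, and all differences are evaluated at indices between $j_0$ and $j_0+n$. Such an expression vanishes unless $n_0\le i<N$. In that case $n_k\ge m$ for some $k\ge1$, and by symmetry we may take $k=1$. Then $Q(v_1)=O(h^\sigma)$.

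By (4.3), the expression is a constant multiple of
$$D^2\varphi_G(x)[u,v_1],\qquad G=h^i\,\delta_{v_2}\cdots\delta_{v_l}G_i .$$
Since $i+(l-1)\ge1$, (4.1) and (4.7) show that $h^{-\kappa}G$ stays in a bounded subset of $\mathbb D^\infty$. By Lemma 4.3, the expression is $O(h^{\kappa+\sigma(1-\varepsilon)})$.

Adding all contributions gives $Q(u)=O(h^{\sigma+\kappa/2})$. This is $(\mathrm P_{\sigma+\kappa/2})$, with $n$ in place of $m$.

*Step 3: conclusion.* By Lemma 4.2 and (2.1), there is a fixed interval $I_1\ni t_0$ with the following property. For every $\sigma$, the differences of $x/\alpha$ with step $h$ and of sufficiently high order are $O(h^{\sigma/2})$ in $L^2(I_1)$. By the characterization of Besov spaces through differences [15], $x/\alpha$ belongs locally on $I_1$ to $B^{\sigma/2}_{2,\infty}$ for every $\sigma$. It is therefore $C^\infty$ near $t_0$. This proves statement 2.

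*The converse.* Let $x$ be a solution that is $C^\infty$ on $O$, and take $t_0\in I\Subset J\Subset O$. Then $h\mapsto a_h\in W^s_I$ is $C^\infty$. Step 1 uses neither a density of $\nu$ nor the smallness of $\nu(J)$, so (4.8) holds with $\kappa=1$. Its right-hand side has an expansion in powers of $h$ whose coefficients are bounded linear functionals of $u\in W^s_I$.

Take $u=\alpha v$, with $v$ smooth and supported near $t_0$. By (2.1), the left-hand side of (4.8) equals $\lambda p\int v(t-h)\alpha(t)\,d\nu(t)$. Comparing coefficients of $h^k$ gives
$$\Big|\int v^{(k)}\alpha\,d\nu\Big|\le C_k\|v\|_s\qquad\text{for every }k .$$
All derivatives of the distribution $\alpha\nu$ thus belong to $W^{-s}$ near $t_0$. By the Sobolev embedding theorem, $\nu$ has a smooth density there. ∎

Example 2.3, with $\nu$ equal to Lebesgue measure, gives the following.

**Corollary 4.5.** *On $[0,1]$, let $\xi$ be Brownian motion, the Brownian bridge, a stationary Ornstein–Uhlenbeck process, fractional Brownian motion with any $H\in(0,1)$, or a Matérn process of smoothness $H\in(0,1)$. For every $p\in(0,1)$, the upper barrier of least integral and the symmetric band of least area with coverage $p$ exist and are unique up to null sets. Both can be chosen $C^\infty$ on $(0,1)$.*

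*Remark 4.6.* Allowing asymmetric bands does not reduce the least area. By Lemma 2.1, averaging a band with its reflection preserves its width and does not decrease its coverage.

## Concluding remarks

For linear costs with locally positive prices and locally fractional Gaussian noise, the optimal barrier fails to be smooth at an interior time exactly when the price does. The proof gives no information at the endpoints of $\Omega$, and it does not give analyticity. Two restrictions enter at specific places. One-dimensional time is used in Lemma 2.7, where a scalar factor compensates for a reparametrization. The bound $H<1$ is used in (4.7), where the regularity from Theorem 3.3 must exceed that of the Cameron–Martin space. Rough random fields with several parameters would require another argument.

## Appendix A. Some proofs

We use two observations. First, the Gaussian tail bound gives $c>0$ such that
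$$\varphi(y)\le e^{-cr^2}\quad\text{for every barrier }y\text{ with }\min y\le-r<0. \tag{A.1}$$

Second, a sequence of barriers $x_n$ that is uniformly bounded below has an epi-convergent subsequence [14, Chapter 7]. Its limit $\bar x$ is a barrier. For each $t$, we have $\bar x(t)\le\liminf x_n(t_n)$ whenever $t_n\to t$, and $x_n(t_n)\to\bar x(t)$ for some such sequence. A path belonging to infinitely many $M(x_n)$ therefore belongs to $M(\bar x)$. Hence, along the subsequence,
$$\limsup\varphi(x_n)\le\varphi(\bar x). \tag{A.2}$$

*Proof of Proposition 2.5.* Large constants are feasible, and feasible barriers are uniformly bounded below by (A.1). Existence of a solution $x$ follows from (A.2) and Fatou's lemma.

The optimal value is a finite, convex, nondecreasing function of $\log p\in(-\infty,0)$. Let $\mu\ge0$ be a subgradient at the given level. Then
$$\int y\,d\nu\ge\int x\,d\nu+\mu\big(\log\varphi(y)-\log p\big)\qquad\text{whenever }\varphi(y)>0. \tag{A.3}$$
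To see that $\mu>0$, take $t_0\in\Omega$. Since $\psi(\xi_{t_0})$ has no atoms, there is $r<x(t_0)$ such that $\mathbb P(\xi\in M(x),\ \psi(\xi_{t_0})<r)>0$. Choose a closed interval about $t_0$ so small that $x>r$ on it and that, with positive probability, $\xi\in M(x)$ and $\psi(\xi)\le r$ on it. Replacing $x$ by $r$ on this interval strictly lowers the cost and keeps $\varphi$ positive. Thus $\mu>0$. With $\lambda=1/\mu$, (A.3) shows that every solution maximizes $L$ and satisfies $\varphi=p$.

Now let $x_0,x_1$ maximize $L$, and let $\bar x$ be their midpoint. Then $\varphi(\bar x)^2\le\varphi(x_0)\varphi(x_1)$. Let $g$ be a bounded Lipschitz function of finitely many path values, with Lipschitz constant $\ell$ along $\mathcal H$. The standard Gaussian density $\phi$ satisfies
$$\big(e^{\varepsilon g(z_0)}\phi(z_0)\,e^{-\varepsilon g(z_1)}\phi(z_1)\big)^{1/2}\le e^{|\varepsilon|\ell|z_0-z_1|/2-|z_0-z_1|^2/8}\,\phi\big(\tfrac{z_0+z_1}2\big)\le e^{\varepsilon^2\ell^2/2}\,\phi\big(\tfrac{z_0+z_1}2\big).$$
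Apply (G1), with the finite-dimensional reduction used in Lemma 2.1. For all real $\varepsilon$ we get
$$\int_{M(x_0)}e^{\varepsilon g}\,d\gamma\int_{M(x_1)}e^{-\varepsilon g}\,d\gamma\le e^{\varepsilon^2\ell^2}\varphi(\bar x)^2\le e^{\varepsilon^2\ell^2}\varphi(x_0)\varphi(x_1).$$
The two ends agree at $\varepsilon=0$, so their derivatives agree there. Thus $g$ has the same conditional mean on $M(x_0)$ and on $M(x_1)$. Since $g$ is arbitrary, these sets coincide up to a $\gamma$-null set.

It follows that $\min\{x_0,x_1\}$ has the same probability as $x_0$ and $x_1$. Maximality forces $x_0=x_1$ $\nu$-a.e. Taking $x_0=x$ shows that every maximizer solves (1.1). ∎

*Proof of Lemma 2.6.* Let $L_n$ be the discrete objective minus the constant $\lambda\int_{T\setminus J}x\,d\nu$. By (A.1), each superlevel set of $L_n$ is bounded below, uniformly in $n$. It is also bounded above for fixed $n$, because every $\nu^t$ is positive. So a maximizer $y_n$ exists.

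For $\varepsilon>0$, test $L_n$ with the $\nu$-averages of $x+\varepsilon$ over the cells. A path in $M(x)$ whose oscillation on each cell is at most $\varepsilon$ satisfies the resulting constraints. Continuity of the paths therefore gives
$$\liminf L_n(y_n)\ge L(x). \tag{A.4}$$
In particular, the $y_n$ are uniformly bounded below.

Extend $y_n$ to a barrier $x_n$, equal to $x$ outside $J$ and to $+\infty$ on $J\setminus S_n$. Let $\tilde y_n$ be the step function on $J$ determined by $y_n$. Along any subsequence on which $x_n$ epi-converges, the limit satisfies $\bar x\le x$ outside $J$ and $\bar x\le\liminf\tilde y_n$ on $J$. By Fatou's lemma,
$$\int\bar x\,d\nu\le\int_{T\setminus J}x\,d\nu+\liminf\int_J\tilde y_n\,d\nu. \tag{A.5}$$
Inequalities (A.2), (A.4), and (A.5) show that $\bar x$ maximizes $L$. Hence $\bar x=x$ $\nu$-a.e. and $\varphi(\bar x)=p$. The same three inequalities then force $\varphi(x_n)\to p$ and $\int_J\tilde y_n\,d\nu\to\int_Jx\,d\nu$.

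By dominated convergence, $(x-\tilde y_n)^+\to0$ in $L^1(J,\nu)$. Together with the convergence of the integrals, this gives $\tilde y_n\to x$ in $L^1(J,\nu)$, and hence in $L^1(J)$. Every subsequence has a further subsequence of this kind, so the whole sequence converges. ∎
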